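# Iterative Decoding Thresholds of Punctured Multi-Edge Type LDPC Codes Over the BEC: NP-Hardness, and Uncomputable Limits for Truncated Coupled Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The belief-propagation threshold of a multi-edge type (MET) low-density parity-check (LDPC) ensemble over the binary erasure channel is studied as a function of the ensemble description. When punctured bits are allowed, it is NP-hard to distinguish a zero threshold from one near the Shannon limit, even if all degrees are two or three. For spatially coupled MET ensembles with punctured bits and degree-one nodes, truncated rather than terminated, the limiting threshold of long chains is uncomputable. Its possible values in $[0,1)$ are exactly the limits of computable sequences of rationals. In contrast, the threshold of a MET doubly-generalized LDPC ensemble can be approximated in polynomial time if no bit is punctured and the component codes have bounded length and minimum distance at least two.

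## I. Introduction

Multi-edge type (MET) low-density parity-check (LDPC) ensembles [1], [2, Ch. 7] prescribe which classes of variable nodes (VNs) and check nodes (CNs) may be adjacent. They also admit punctured bits and nodes of degree 1. Allowing arbitrary linear codes at the nodes [3] gives MET doubly-generalized LDPC (D-GLDPC) ensembles. Their design is guided by the belief-propagation (BP) threshold, which over the binary erasure channel (BEC) is defined by a polynomial recursion with one coordinate per edge type [4].

Paolini, Flanagan, Chiani and Fossorier [5] analyzed this recursion near the erasure-free state. For ensembles with no punctured bits and local minimum distances at least 2, they expressed its stability through a spectral radius. Whether the decoder reaches that state is a global question, normally examined by numerical iteration. For spatially coupled ensembles, threshold saturation describes the answer as the coupling width tends to infinity [6], [7]. At fixed width, thresholds are again found numerically, for chains of increasing length [8].

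Parameters of individual codes, such as the minimum distance [9] and the stopping distance [10], are known to be hard to compute. We know of no corresponding result for ensemble thresholds. Extremal fixed points of general monotone maps are NP-hard to find [11], and monotone polynomial systems can encode arithmetic circuits [12]. These results do not apply directly to BP, where every edge carries messages in both directions, so that a node reading a quantity generally also changes it.

In this paper we show that, once puncturing is allowed, the global question has no efficient solution unless P = NP, and for truncated coupled chains no algorithmic solution at all. We characterize the limiting thresholds of such chains, with degree-1 nodes allowed. In particular, a single finitely described chain of rate close to capacity can have an uncomputable limiting threshold. Under the hypotheses of [5] and with bounded component length, we give a polynomial-time approximation scheme. The NP-hard instances violate only the hypothesis on puncturing.

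The characterization is analogous to that of the entropies of multidimensional shifts of finite type [13]. We borrow the Chebyshev encoding of truth assignments [14], [15], the representation of signed numbers by pairs [12], the conservation of erasure probability used in polarization [16], reverse differentiation of circuits [17], and the simulation of machines by smooth error-contracting maps [18].

## II. Preliminary Definitions

### A. MET D-GLDPC Code Ensembles

An ensemble has $n_e$ edge types and finitely many node types. Each node carries a binary linear local code. The bits of this code are the *sockets* of the node, and each socket has an edge type. A VN also has an encoder, whose information bits are either transmitted or punctured.

Each node type has a positive rational *multiplicity*, proportional to the number of nodes of that type. For every edge type, the VN sockets and the CN sockets have the same total multiplicity and are joined by a uniform interleaver. The *description* of the ensemble lists these data, with numbers in binary.

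In a MET LDPC ensemble, the VNs are repetition codes and the CNs are single parity-check codes. The design rate is the total VN multiplicity minus the total CN multiplicity, divided by the multiplicity of transmitted VNs.

### B. Truncated Coupled Chains

A *section* is a MET LDPC ensemble with an offset $o_e\in\{-1,0,1\}$ for each edge type $e$. The *truncated chain* of length $L$ consists of copies of the section at positions $1,\dots,L$. The type-$e$ VN sockets at position $n$ are joined to the type-$e$ CN sockets at position $n+o_e$, and sockets without a partner are deleted.

A deleted socket acts as a known input at a CN and as an erased input at a VN. A terminated chain would keep the CNs at positions $0$ and $L+1$. Truncation omits them and so preserves the design rate.

### C. Further Definitions

The *information* of a message is the probability that it is not an erasure.

A *base ensemble* $\mathcal B$ is an unpunctured single-edge type LDPC ensemble with degrees at least 2, design rate $R_0>0$ and threshold $\epsilon_0$. The pairs $(\epsilon_0,R_0)$ come arbitrarily close to every point of the capacity line [19].

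To *mask* a CN is to give it four additional sockets of a distinguished edge type. On the other side of this type are punctured VNs called *hubs*, each with $m$ such sockets. If the hubs send information at most $h$, a masked CN sends information at most $h^3$ to the hubs and at most $h^4$ on its other sockets. If the hubs send information 1, the mask has no effect on the other sockets.

We use two conventions. Neither changes the fixed points of the decoding recursion on the original edges.

1. Nodes of both kinds may lie on either side of an edge type. We also allow a *pool*, that is, an edge type whose sockets are matched among themselves. To restore the bipartite form, insert a degree-2 CN into each such edge, and a punctured degree-2 VN with a private edge type next to each CN socket on it.

2. Degrees may be large and are written in binary. At the end, each node of degree above 3 is replaced by a tree of degree-3 nodes of the same kind, joined through degree-2 nodes of the other kind, with all new VNs punctured. This preserves the design rate. A group of $2^j$ equal sockets needs only $O(j)$ new types, so the description grows polynomially.

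## III. EXIT Analysis and the BP Threshold

A node sends an erasure on a socket when its other inputs do not determine that bit. Messages are averaged over the sockets on one side of an edge type. If $\mathbf x^\ell$ is the vector of VN-to-CN erasure probabilities, the extrinsic information transfer (EXIT) recursion of [4], [5] reads
$$
\mathbf x^{\ell+1}=\mathbf f(\mathbf x^\ell,\epsilon),\qquad \mathbf x^0=\mathbf 1, \tag{1}
$$
where $\epsilon$ is the channel erasure probability. The map $\mathbf f$ is polynomial and nondecreasing in every argument. Let $P_b(\epsilon)$ be the limiting fraction of transmitted bits that remain erased. The threshold is $\epsilon^*=\sup\{\epsilon:P_b(\epsilon)=0\}$. For a chain of length $L$ we write $P_b^{(L)}$ and $\epsilon_L^*$.

**Lemma 3.1.** The sequence (1) decreases to the greatest fixed point $\mathbf x^\infty$. If $\mathbf f(\mathbf z,\epsilon)\ge\mathbf z$, then $\mathbf x^\infty\ge\mathbf z$.

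*Proof.* Induction gives $\mathbf z\le\mathbf x^{\ell+1}\le\mathbf x^\ell$. The limit is a fixed point by continuity. ∎

Thus upper bounds on the information of some messages hold in the limit whenever the update rules reproduce them, whatever the other messages are.

Our main result is the following theorem.

**Theorem 3.1.** Fix a base ensemble $\mathcal B$ and $\eta>0$. From a program that prints an infinite binary sequence, one can compute a section with punctured bits, degrees in $\{1,2,3\}$ and design rate within $\eta$ of $R_0$, with the following property. If the frequency of ones in the sequence tends to $\theta\le\epsilon_0$, then the truncated chains satisfy:

(a) for $\epsilon<\theta$, $P_b^{(L)}(\epsilon)=0$ for all large $L$;

(b) for $\epsilon>\theta$, $P_b^{(L)}(\epsilon)\to\epsilon$ as $L\to\infty$.

In particular, $\epsilon_L^*\to\theta$.

**Corollary 3.1.** Allow punctured bits and degree-1 nodes.

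(a) A number $\theta\in[0,1)$ is the limiting threshold of the truncated chains of some section if and only if it is the limit of a computable sequence of rationals. The design rate can be taken arbitrarily close to $1-\theta$.

(b) No algorithm approximates the limiting threshold within a fixed additive error smaller than $1/2$, even for sections where the limit is known to exist.

*Proof.* By Lemma 3.1, $P_b^{(L)}(\epsilon)=0$ if and only if no fixed point leaves a transmitted bit erased with positive probability. This is a first-order statement about the reals. By Tarski's decision procedure [20], $\epsilon_L^*$ can therefore be computed within $1/L$, which gives necessity in (a).

Conversely, let $a_j\in[0,1]$ be a computable sequence of rationals tending to $\theta$. The bits $\lfloor\sum_{i\le j}a_i\rfloor-\lfloor\sum_{i<j}a_i\rfloor$ have limiting frequency $\theta$ (cf. [21]). Apply Theorem 3.1 with $\epsilon_0$ slightly above $\theta$ and $R_0$ close to $1-\epsilon_0$.

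For (b), fix a rational $\theta_0<1$ exceeding twice the error, and a base ensemble with $\epsilon_0\ge\theta_0$. Given a Turing machine, let $a_j=\theta_0$ if it halts within $j$ steps and $a_j=0$ otherwise. An approximation of the limit would decide whether it halts. ∎

The threshold of a single ensemble is computable by [20]. Its complexity depends on puncturing.

**Theorem 3.2.** Fix a base ensemble $\mathcal B$ and $\eta>0$. A 3-CNF formula can be transformed in polynomial time into a MET LDPC ensemble with punctured bits, degrees in $\{2,3\}$ and design rate within $\eta$ of $R_0$, such that:

(a) if the formula is unsatisfiable, then $\epsilon^*=\epsilon_0$;

(b) if it is satisfiable, then $P_b(\epsilon)\ge(1-\eta)\epsilon$ for every $\epsilon$, and $\epsilon^*=0$.

Hence approximating $\epsilon^*$ within any fixed additive error smaller than $1/2$ is NP-hard.

**Theorem 3.3.** Fix $q$. Consider MET D-GLDPC ensembles without punctured bits whose local codes have length at most $q$ and minimum distance at least 2. Their threshold can be computed within additive error $\eta$ in time polynomial in $1/\eta$ and the size of the description.

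## IV. Proof of Theorem 3.1

The chain performs one step of the program per position. It does so twice, once with small values of information and once with small erasure probabilities. The hubs compare the two results with the channel parameter.

### A. A Polynomial Recursion

**Lemma 4.1.** From the program one can compute a vector $\mathbf P$ of homogeneous polynomials of a common degree, with nonnegative integer coefficients, and two indices $Y,Z$, with the following properties. Every $P_i$ is divisible by $w_Y$. For any $M>0$, the orbit
$$
\mathbf w^1=\mathbf 1,\qquad \mathbf w^{n+1}=\mathbf P(\mathbf w^n)/M \tag{2}
$$
satisfies $w^n_Y,w^n_Z>0$ and $w_Y^n/w_Z^n\to48(1-\theta)$.

*Proof.* Translate the program into a counter machine [22], with counters $N_j\ge0$ initially zero. In state $q$ the machine does one of two things. It may add $d_{q,j}\in\{0,\pm1\}$ to each counter, possibly print a bit, and move to a fixed successor. Otherwise it branches according to whether one counter is zero, and we put $d_{q,j}=0$.

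We use real variables $\tau,c_j,\pi_q,Y,Z$. Initially $\tau=1/16$ and $c_j=Y=Z=1$, while $\pi$ is a positive rational probability vector with weight at least $1-\tau^3$ on the initial state.

Let $\tilde\pi$ be obtained by moving the weight of every state to its successor. A state testing counter $j$ divides its weight between the zero and nonzero branches in the ratio $1:(c_j^2\tau)^4$. The update is
$$
\tau'=\tau^2,\qquad
c_j'=\Big(c_j\sum_q\pi_q\tau^{-d_{q,j}}\Big)^2,\qquad
\pi_q'=\frac{\tilde\pi_q^3}{\sum_p\tilde\pi_p^3},
$$
$$
Y'=Y+48\sum_{q\text{ prints }0}\pi_q,\qquad
Z'=Z+\sum_{q\text{ prints}}\pi_q .
$$

We claim that the true state always has weight at least $1-\tau^3$, and that $c_j=\tau^{-N_j-\xi_j}$ with $|\xi_j|\le1/8$. Suppose this holds up to some step, with true state $q$.

The sum in the update of $c_j$ equals $\tau^{-d_{q,j}}$ times a factor in $[1-\tau^3,1+\tau]$. Thus $\xi_j$ changes by at most $\tau$, and all the values of $\tau$ add up to less than $1/8$.

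Next, $(c_j^2\tau)^4$ is at most $\tau^3$ if $N_j=0$ and at least $\tau^{-3}$ otherwise. The wrong states therefore have total weight at most $2\tau^3$ in $\tilde\pi$. In $\pi'$ their weight is at most $(4\tau^3)^3\le\tau^6=(\tau')^3$. This proves the claim.

The errors $\tau^3$ are summable. Hence $Y/48$ and $Z$ differ by bounded amounts from the number of zeros and the number of bits printed, and $Y/Z\to48(1-\theta)$.

Divide each variable by its initial value. All updates are quotients of polynomials with nonnegative rational coefficients, and the denominators are positive on the orbit. Bring them to a common denominator, homogenize with an extra coordinate $w_0$, clear fractions, and multiply every polynomial by $w_Y$. The ratios $w_i/w_0$ then follow the rescaled recursion. ∎

### B. Construction of the Section

Multiplicities are 1 and offsets are 0 unless stated otherwise. Write each $P_i$ as a sum of $P_i(\mathbf 1)$ monomials with coefficient 1. For each $i$, introduce an edge type $\mathsf d_i$ and an edge type $\mathsf e_i$ of offset $+1$. For each monomial of $P_i$, take:

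- a CN with one socket of type $\mathsf d_i$, and one socket of type $\mathsf e_j$ for each factor $w_j$;
- a punctured VN with sockets $\mathsf d_i,\mathsf e_i$.

Make a *mirror copy* of these nodes by exchanging CNs and punctured VNs. Its edge types are $\mathsf d_i^*$ and $\mathsf e_i^*$, the latter of offset $-1$.

Add $\mathcal B$, with its multiplicities scaled to large integers and all its CNs masked. Also add the following nodes, where type $\mathsf g$ has offset $+1$.

| Node | Sockets other than mask sockets |
|---|---|
| hub | $\mathsf a,\mathsf a,\mathsf c,\mathsf c,\mathsf c,\mathsf u,\mathsf g$ |
| *probe*, a transmitted VN | $\mathsf p,\mathsf p'$ |
| punctured VN | $\mathsf e_Y^*,\mathsf b$ |
| CN | $\mathsf a,\mathsf a,\mathsf b$ |
| CN | $\mathsf c,\mathsf c,\mathsf c$ |
| CN | $\mathsf e_Y,\mathsf e_Z,\mathsf p,\mathsf u$ |
| masked CN | $\mathsf p'$ |
| masked CN | $\mathsf g$ |

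Here $m$ is four times the total multiplicity of masked CNs.

Finally, choose a sufficiently large integer $M\ge2\max_iP_i(\mathbf 1)$. Fill both sides of every $\mathsf e_i$ and $\mathsf e_i^*$ up to $M$ sockets, using degree-1 CNs and degree-1 punctured VNs. The number of nodes outside $\mathcal B$ does not depend on the scaling of $\mathcal B$, so the design rate can be brought within $\eta$ of $R_0$.

Let $w_i^n$ be the information entering the CNs at position $n$ on type $\mathsf e_i$. Truncation gives $\mathbf w^1=\mathbf 1$. Each monomial CN sends the product of these inputs on $\mathsf d_i$, and the filling VNs send information 0. Hence (2) holds exactly in the limit, regardless of the messages traveling in the opposite direction. In the mirror copy, the *erasure probability* entering the VNs at position $n$ on $\mathsf e_i^*$ is likewise $w_i^n$.

Put $b_n=w_Y^n$. This is the erasure probability entering the CN on type $\mathsf b$, and $b_{n+1}\le b_n/2$. If the probe sends information $p_n$ on $\mathsf p$, the hub receives on $\mathsf u$ the information
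$$
u_n=p_nw_Y^nw_Z^n=\frac{p_n}{1-\theta}\cdot\frac{b_n^2}{48}\,(1+o(1)). \tag{3}
$$
The term $o(1)$ refers to $n\to\infty$ and does not depend on $L$.

### C. The Case $\epsilon>\theta$

Choose $\rho$ and $\delta>0$ with $(1-\epsilon)/(1-\theta)<\rho$ and $\rho+(1+\delta)^2<2$. Put
$$
k_n=b_n/24,\qquad h_n=2(1+\delta)k_n .
$$
We claim that, for some $n_0$ independent of $L$, every hub at a position $n\ge n_0$ sends information at most $k_n$ on $\mathsf a$ and at most $h_n$ elsewhere.

Assume these bounds. Then $p_n\le1-\epsilon+h_n^4$, so (3) gives $u_n\le\rho b_n^2/48$ for large $n$. The hub receives at most $(1-b_n)k_n$ on $\mathsf a$, at most $h_n^2$ on $\mathsf c$, at most $h_n^3$ on each mask socket, and at most $h_{n+1}^4\le h_n^3$ on $\mathsf g$. By the union bound, its updated information on $\mathsf a$ is at most
$$
(1-b_n)k_n+u_n+3h_n^2+(m+1)h_n^3
\le k_n+\frac{b_n^2}{48}\big(\rho+(1+\delta)^2-2\big)+O(b_n^3).
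$$
For large $n$ this is less than $k_n$. On the other sockets the updated information is at most $2k_n+O(b_n^2)\le h_n$. The claim follows from Lemma 3.1.

Every message reaching a transmitted VN at a position $n\ge n_0$ now has information at most $h_n$. Since $h_n\to0$, averaging over the positions gives $P_b^{(L)}(\epsilon)\to\epsilon$.

### D. The Case $\epsilon<\theta$

Consider the limiting fixed point at position $L$, and write $b=b_L$ and $u=u_L$. Since $p_L\ge1-\epsilon$, there is $\rho>1$ such that $u\ge\rho b^2/48$ for all large $L$.

Let $k$ and $h$ be the information sent by the hub on $\mathsf a$ and $\mathsf c$. Ignoring some of its inputs gives
$$
1-k\le(1-u)(1-k+bk)(1-h^2)^3, \tag{4}
$$
$$
1-h\le(1-k+bk)^2(1-h^2)^2. \tag{5}
$$

Suppose that $k\le1/2$. Dividing (4) by $1-k$ and using $1+z\le e^z$ gives
$$
u+3h^2\le\frac{bk}{1-k}. \tag{6}
$$
By (5) we have $h\ge(1-b)k\ge k/2$, so (6) gives $k\le3b$. Then (5) yields $h\ge2k(1-O(b))$, and (6) becomes
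$$
u\le bk-12k^2+O(b^3)\le b^2/48+O(b^3).
$$
This is impossible for large $L$.

Hence $k>1/2$, and (5) gives $h\ge0.7$ for small $b$. It also gives $1-h\le(1-h^2)^2$. Since $(1-h)(1+h)^2<1$ on $[0.7,1]$, we conclude that $h=1$.

The hub at position $L$ therefore sends information 1 on its mask sockets. Its masked CN of type $\mathsf g$ then sends information 1 to the hub at position $L-1$. By induction, all masks in the chain are known. Each probe is recovered through $\mathsf p'$. On each copy of $\mathcal B$ the messages form a fixed point of the recursion of $\mathcal B$, which is zero because $\epsilon<\epsilon_0$. Thus $P_b^{(L)}(\epsilon)=0$. ∎

## V. Proof of Theorem 3.2

We build a pool whose erasure probability decreases very slowly and passes through encodings of all truth assignments. A satisfying assignment stops it. Here the backward messages cannot be ignored, so we arrange for them to compute a derivative.

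### A. Circuits Inside the Recursion

A *circuit* is a sequence of polynomials $v_0=s,v_1,\dots,v_J=v$. Each gate $v_j$, $j\ge1$, is the product, half-sum or half-difference of two earlier gates.

Suppose the pool delivers erasure probability $x$. The *excess* of a pool socket is the erasure probability it returns, minus $x$. The pool is at a fixed point when the total excess, weighted by multiplicities, is zero.

**Lemma 5.1.** From a circuit one can construct in polynomial time a set of punctured VNs and CNs, of degrees 2 and 3, attached only to a pool. Given $x$, the update rules determine all their messages, and their total excess is $2W'(x)$, where
$$
W(x)=s\,v(s),\qquad s=x(1-x).
$$

*Proof.* Discard the gates that do not lead to the output. Put $\mu_J=1$. For $i<J$, define $\mu_i$ by adding $\mu_j$ for every occurrence of $v_i$ in a product gate $j$, and $\mu_j/2$ for every occurrence in another gate $j$.

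Gate $j$ has two edge types $(j,+)$ and $(j,-)$. Each has multiplicity $\mu_j$, a producing side and a consuming side. We say that a message *carries* $a$ if its erasure probability on $(j,\pm)$ is $x\pm a$.

A *terminal* on gate $j$ consists of a CN with a socket on $(j,+)$ and a VN with a socket on $(j,-)$, each with two further pool sockets. These nodes send $2x-x^2$ and $x^2$, so their message carries $s$. If the incoming message carries $a$, their four pool sockets have total excess
$$
2\big[1-(1-x)(1-x-a)\big]+2x(x-a)-4x=2a(1-2x). \tag{7}
$$
Place a terminal of multiplicity $\mu_0$ on the producing side of gate $0$, and one of multiplicity 1 on the consuming side of gate $J$.

For $v_j=(v_i\pm v_{i'})/2$ and each sign $\sigma$, join $(j,\sigma)$ to $(i,\sigma)$ and to $(i',\pm\sigma)$ by degree-2 nodes of multiplicity $\mu_j/2$.

For $v_j=v_iv_{i'}$, take eight node types of multiplicity $\mu_j/4$, with sockets $(i,\sigma_1),(i',\sigma_2),(j,\sigma_3)$. The node is a VN if $\sigma_1\sigma_2\sigma_3=1$ and a CN otherwise. On inputs $y=x+\sigma_1a$ and $z=x+\sigma_2a'$, a VN sends $yz$ and a CN sends $y+z-yz$. The average over $\sigma_1,\sigma_2$ is $x+\sigma_3aa'$. By symmetry, the message leaving in any of the three directions carries the product of the values entering from the other two.

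By induction, the forward message on gate $j$ carries $v_j(s)$. By reverse induction, the backward message carries a value $\alpha_j$, where
$$
\alpha_J=s,\qquad \mu_i\alpha_i=\sum_{j}\mu_j\alpha_j\frac{\partial v_j}{\partial v_i},
$$
the sum being over the gates that use $v_i$ directly. The chain rule gives $\mu_0\alpha_0=s\,v'(s)$. By (7), the total excess is $2(1-2x)\big(s\,v'(s)+v(s)\big)=2W'(x)$. ∎

### B. Encoding a Formula

**Lemma 5.2.** From a 3-CNF formula one can compute in polynomial time a circuit and a positive integer $K$, in binary, such that with $\kappa=2^{-K}$:

(a) if the formula is unsatisfiable, then $W'(x)<\kappa x$ on $(0,1]$;

(b) if it is satisfiable, then $W'(x_0)\ge3\kappa$ for some $x_0\in[1/4,1]$.

*Proof.* Let there be $n$ variables and $M$ clauses, each on three distinct variables. By repeating clauses, take $M\ge2$ to be a power of two. Choose the least $l$ with $4^l\ge20M$ and the least $t\ge1$ with $2^t\ge3240Mt\,2^{ln}$. Put
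$$
r=18Mt,\qquad D=18r\,2^{t+ln},\qquad \Lambda=8^{-D}(1-1/M)^r .
$$
Then $t=O(ln)$ and $10D\le4^t$.

Write $x=(1+\sin(\psi/2))/2$ with $|\psi|\le\pi$, so that $4s=\cos^2(\psi/2)$ and $8s-1=\cos\psi$. Define
$$
p_i=\tfrac12\big(1-\cos(2^{t+li}\psi)\big),\qquad i=1,\dots,n.
$$
Let $S$ be the expected fraction of satisfied clauses when the variables are independently true with probabilities $p_i$. It is a polynomial in $s$ of degree at most $3\cdot2^{t+ln}$.

*The circuit.* Say that $g$ has *order* $d$ if some gate equals $(s/2)^dg$. The gates $0$ and $s/2$ are available, so an order can be raised by $j$ using $O(\log j)$ gates. Orders add under products. Half-sums and half-differences preserve a common order. Multiplication by $s$ doubles $g$ and raises its order by 1.

Thus $8s-1$ has order 4, and the step $c\mapsto2c^2-1$ takes order $d$ to $2d+2$. It follows that $\cos(2^j\psi)$ has order $6\cdot2^j-2$, and that $S$ can be given order $18\cdot2^{t+ln}$. We obtain a circuit of polynomial size for $v=(s/2)^DS^r$. Then
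$$
W=\tfrac14\,8^{-D}(4s)^{D+1}S^r,
$$
which has degree at most $4D$ in $x$. Choose $K$ so that $256D^4\Lambda<\kappa\le512D^4\Lambda$. This is done by computing $K-3D$, which involves only numbers of polynomial length.

*Unsatisfiable formula.* Here $0\le S\le1-1/M$, so $0\le W\le\Lambda/4$. Markov's inequality states that $\max|g'|\le2d^2\max|g|$ on $[0,1]$ for a polynomial $g$ of degree $d$. Applying it twice gives $|W''|\le256D^4\Lambda<\kappa$. Since $W'(0)=0$, part (a) follows.

*Satisfiable formula.* Let $a\in\{0,1\}^n$ be a satisfying assignment, and take
$$
\psi=\pi2^{-t}\sum_ja_j2^{-lj}.
$$
Denote the corresponding point by $x_a\ge1/2$. Modulo $2\pi$, the angle $2^{t+li}\psi$ is within $\pi2^{1-l}$ of $\pi a_i$. Hence $|p_i-a_i|\le\pi^24^{-l}\le1/(2M)$, and $S\ge1-1/(2M)$. Also
$$
(4s)^{D+1}\ge1-(D+1)\psi^2/4\ge1/2 .
$$
Therefore
$$
W(x_a)\ge\frac\Lambda8\Big(1+\frac1{2M}\Big)^r\ge2^{9t}\,\frac\Lambda8 .
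$$
On the other hand, $W(1/4)\le\frac14 8^{-D}(3/4)^D\le\Lambda/4$. By the mean value theorem, some $x_0\in(1/4,x_a)$ satisfies
$$
W'(x_0)\ge(2^{9t}-2)\Lambda/8\ge1536D^4\Lambda\ge3\kappa .
$$
This proves (b). ∎

### C. Construction of the Ensemble

Attach the nodes of Lemma 5.1, for the circuit of Lemma 5.2, to a pool. Add the following parts, where $T$ and $G$ are positive integers.

*Ground.* A ground node is a transmitted VN with one output socket and two sockets in a second pool, used by no other node type. At a fixed point, the erasure probability $z$ in that pool satisfies $z\le\epsilon z$. For $\epsilon<1$ the output is therefore known.

*Drive.* A punctured VN of multiplicity 1 has two sockets in the first pool. Its third socket leads to a CN of multiplicity 1 with $K$ further sockets, all of one type. Half of these are fed by ground nodes. The other half are fed by masked CNs having only this output besides their masks.

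*Trigger.* Another punctured VN of multiplicity 1 has two sockets in the first pool. Its third socket leads to a CN of multiplicity $1/G$, which has $G$ sockets of that type and one socket leading to a hub. The hub also has multiplicity $1/G$.

*Base.* Add $\mathcal B$ with all its CNs masked, and with its multiplicities made integral and multiplied by $T$.

The total multiplicity outside $\mathcal B$ is bounded independently of $T$ and $G$. Choose $T$ so that the design rate is within $\eta$ of $R_0$ and at most a fraction $\eta/2$ of the transmitted bits are ground nodes.

Put $\zeta=(15/16)^{G-1}$ and $h=2\zeta$, and let $d$ be the largest VN degree of $\mathcal B$. Choose $G$ so that
$$
\zeta\le\kappa,\qquad mh^3\le\zeta,\qquad (1+h^4)^K\le2,\qquad (1-h^4)^d\ge1-\eta/2 . \tag{8}
$$
Since $m=O(G(K+T))$, a value $G=O(K+\log T)$ suffices. All these numbers have polynomially many bits.

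Let $\kappa'$ and $\xi$ be the information entering the third sockets of the drive VN and the trigger VN. The total excess in the first pool is
$$
2\big(W'(x)-\kappa'x-\xi x\big). \tag{9}
$$

### D. Analysis

Suppose that the formula is unsatisfiable and $\epsilon<1$. At the limiting fixed point the ground nodes give $\kappa'\ge2^{-K}=\kappa$. By Lemma 5.2(a), the expression (9) vanishes only at $x=0$. The trigger CN then sends information 1 to the hub, so all masks are known. Thus $P_b=0$ for $\epsilon<\epsilon_0$. Masks cannot increase the information sent by a CN, so $P_b>0$ for $\epsilon>\epsilon_0$. This proves (a).

Suppose that the formula is satisfiable. Assign erasure probability $x_0$ to the first pool, and assign to the circuit the messages given by Lemma 5.1. Bound the information sent by the hub on its mask sockets by $h$.

The trigger VN sends information $1-x_0^2\le15/16$ to its CN. Hence $\xi\le\zeta\le\kappa$, and the hub receives at most $\zeta$ from the trigger. Its updated information is at most $\zeta+mh^3\le h$. Moreover,
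$$
\kappa'\le\big((1+h^4)/2\big)^K\le2\kappa .
$$
By Lemma 5.2(b), the excess (9) is nonnegative.

All the bounds therefore reproduce themselves, for every $\epsilon\ge0$, and Lemma 3.1 applies. Every message reaching a VN of $\mathcal B$ has information at most $h^4<1$, so $\epsilon^*=0$. By (8), $P_b(\epsilon)\ge(1-\eta)\epsilon$. ∎

**Remark 5.1.** The stability condition does not separate the two cases. At the erasure-free state, VNs of degree at least 3 contribute nothing to the Jacobian. Its only cycles outside $\mathcal B$ thus pass through the first pool. There the circuit returns a perturbation with gain 1, since $W''(0)=0$, while the drive and the trigger return it with gain 0. The spectral radius is therefore below 1 whenever that of $\mathcal B$ is.

The hardness extends to other channels.

**Corollary 5.1.** Use the ensemble of Theorem 3.2 over any binary-input memoryless symmetric channel of positive capacity. If the formula is unsatisfiable, BP succeeds whenever it succeeds for $\mathcal B$. If it is satisfiable, the BP bit error probability is at least $1-\eta$ times that of uncoded transmission.

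*Proof.* The probability that a log-likelihood ratio is nonzero is at most the corresponding information in the erasure recursion with $\epsilon=0$. In the satisfiable case, at least a fraction $1-\eta$ of the transmitted bits thus receive only zero messages.

In the unsatisfiable case, density evolution converges to a fixed point by monotonicity [2, Ch. 4]. The Bhattacharyya parameter in the second pool satisfies $z\le Bz$, where $B<1$ is that of the channel. The ground outputs are therefore perfect. The masses at $+\infty$ obey the erasure update rules, so the argument above makes the masks perfect. The densities on $\mathcal B$ then form a fixed point for $\mathcal B$, and the only such point is perfect if BP succeeds for $\mathcal B$. ∎

## VI. Proof of Theorem 3.3

The distance assumption gives $\mathbf f(\mathbf 0,\epsilon)=\mathbf 0$. We write $\|\cdot\|$ for the maximum norm.

**Lemma 6.1.** For $0<\epsilon<1$, we have $P_b(\epsilon)=0$ if and only if $\mathbf x^\infty=\mathbf 0$.

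*Proof.* If $\mathbf x^\infty=\mathbf 0$, every VN learns all its sockets, and hence its information bits.

Conversely, if $P_b=0$, no edge type has positive erasure probability in both directions. At any node, the sockets with positive incoming erasure probability then support no nonzero local codeword. For a given socket, at most one codeword therefore contains it and otherwise lies on those sockets.

The outgoing message is erased only if the rest of that codeword is erased. The rest contains at least one socket and, at a VN, at least one transmitted bit. Hence $\|\mathbf x^\infty\|\le\epsilon\|\mathbf x^\infty\|$. ∎

Assume that $1/\eta$ is an integer, and put
$$
\delta=\eta^q/8,\qquad C=q^4,\qquad g=\delta/C,\qquad \tau=g^{2n_e+1}.
$$
Each $f_e$ is an average of multi-affine functions with values in $[0,1]$ and at most $q^2$ arguments, each of them a coordinate of $\mathbf x$. With $\mathbf J$ the Jacobian at $\mathbf 0$, this gives
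$$
\|\mathbf f(\mathbf x,\epsilon)-\mathbf f(\mathbf y,\epsilon)\|\le C\|\mathbf x-\mathbf y\|,\qquad
\|\mathbf f(\mathbf x,\epsilon)-\mathbf J\mathbf x\|\le C\|\mathbf x\|^2. \tag{10}
$$

**Lemma 6.2.** If there is a nonzero fixed point $\mathbf x$, then there is a nonzero $\mathbf z\in[0,1]^{n_e}$, with all nonzero entries at least $\tau$, such that $\mathbf f(\mathbf z,\epsilon)\ge(1-3\delta)\mathbf z$.

*Proof.* Let $\mu=\|\mathbf x\|$. One of the intervals $(g^{j+1}\mu,g^j\mu]$, $1\le j\le n_e$, contains no entry of $\mathbf x$. Replace the entries below it by zero, obtaining $\mathbf y$. The nonzero entries of $\mathbf y$ are at least $g^{j}\mu\ge g^{n_e}\mu$, and (10) gives $\mathbf f(\mathbf y,\epsilon)\ge(1-\delta)\mathbf y$.

If $\mu\ge g^{n_e+1}$, take $\mathbf z=\mathbf y$. Otherwise take $\mathbf z=g^{n_e+1}\mathbf y/\mu$. For both vectors, the quadratic error in (10) is then at most $\delta$ times any nonzero entry. Hence $\mathbf J\mathbf y\ge(1-2\delta)\mathbf y$, and so $\mathbf f(\mathbf z,\epsilon)\ge(1-3\delta)\mathbf z$. ∎

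We next use the absence of puncturing to gain a uniform margin. Fix the messages entering a VN. Its output erasure probability $p(\epsilon)$ is the probability of an increasing event in at most $q$ channel erasures. The event fails if none of them occurs, so $1-p\ge(1-\epsilon)^q$.

The Moore–Shannon inequality [23, Sec. 2.5] states that $\epsilon(1-\epsilon)p'\ge p(1-p)$. Thus $p'\ge\eta^{q-1}p$ for $\epsilon\le1-\eta$. Integrating and averaging, we obtain
$$
\mathbf f(\mathbf x,\epsilon)\ge(1+8\delta)\,\mathbf f(\mathbf x,\epsilon-\eta),\qquad \eta\le\epsilon\le1-\eta. \tag{11}
$$

Consider the grid consisting of $0$ and the numbers in $[\tau/2,1]$ with $\lceil\log_2(1/\delta)\rceil+1$ significant bits. The *test* at $\epsilon$ runs (1), rounding every entry down to the grid after each step. The iterates are nonincreasing, so they stabilize after $O(n_e\delta^{-1}\log(1/\tau))$ steps. Each step takes polynomial time.

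If the final vector is nonzero, it satisfies $\mathbf f(\mathbf x,\epsilon)\ge\mathbf x$. Decoding then fails at $\epsilon$ by Lemmas 3.1 and 6.1.

Conversely, suppose that decoding fails at $\epsilon-\eta$, and take $\mathbf z$ from Lemma 6.2. By (11), the rounded image of $\mathbf z$ at $\epsilon$ is at least
$$
(1-\delta)(1+8\delta)(1-3\delta)\,\mathbf z\ge\mathbf z .
$$
All iterates then dominate $\mathbf z$, and the final vector is nonzero.

Run the test at $\eta,2\eta,\dots,1-\eta$. Output the first value with a nonzero final vector, or 1 if there is none. The output lies in $[\epsilon^*,\epsilon^*+2\eta]$. Halving $\eta$ completes the proof. ∎

## VII. Examples

**Example 7.1.** Take the circuit $v=s$ in Lemma 5.1. The two terminals join to form a single parity-check code and a repetition code, both of length 4. Their eight pool sockets give the recursion
$$
x\mapsto\tfrac12\big(1-(1-x)^3+x^3\big)=x+\tfrac12x(1-x)(1-2x).
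$$
This equals $x+2W'(x)/8$ with $W=x^2(1-x)^2$, as the lemma predicts.

**Example 7.2.** Let $\mathcal B$ be the $(3,6)$-regular ensemble, with $R_0=1/2$ and $\epsilon_0\approx0.4294$. Let $H\subseteq\{1,2,\dots\}$ be the set of indices of halting Turing machines, and put
$$
\theta=\frac13+\sum_{i\in H}4^{-i-1}\le\frac5{12}.
$$
Running the first $j$ machines for $j$ steps gives a computable sequence tending to $\theta$. The number $\theta$ itself is not computable, since approximations to it would decide $H$.

Theorem 3.1 therefore gives one fixed section, with design rate between $0.49$ and $0.51$, whose limiting threshold is an uncomputable number. Below this number, long truncated chains correct all but a vanishing fraction of the erasures. Above it, they correct only a vanishing fraction.

## VIII. Conclusion

The BEC threshold can be approximated efficiently for unpunctured MET D-GLDPC ensembles with bounded components of distance at least 2. With punctured bits, even a coarse approximation is NP-hard. For truncated coupled chains with punctured bits and degree-1 nodes, the limiting thresholds in $[0,1)$ are exactly the limits of computable sequences of rationals.

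The constructions rely on exact relations among multiplicities, and on averaging different node types over one edge type. They do not cover protograph ensembles. Theorem 3.1 also needs both the known and the erased boundary inputs that truncation supplies, so it does not cover terminated chains. Both cases remain open.
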